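# Undecidability of orbit-finite linear programming over graph atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Hofman and Lasota proved that orbit-finite linear programs over equality atoms can be solved effectively, and that their finite optimal values are rational. We show that both facts fail when the atoms are the vertices of the Rado graph. Existence of a finitely supported real solution is then undecidable, and the finite optimal values are exactly the left-computably-enumerable reals. This happens already for equivariant programs whose inequalities and unknowns are indexed by at most two atoms, whereas with one atom such programs are decidable. The lower bound extends to every free amalgamation structure, over a finite relational vocabulary, in which some relation links two distinct atoms. We deduce a dichotomy: for programs indexed by tuples of vertices of a countably infinite homogeneous graph, solvability is decidable exactly when the graph or its complement is a disjoint union of cliques. Over the generic ternary relation, we also prove undecidability for solutions with finitely many non-zero entries.

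## 1 Introduction

An orbit-finite linear program has infinitely many inequalities and unknowns. They are indexed by tuples of *atoms*, and there are only finitely many of them up to symmetry. Ghosh, Hofman and Lasota [7] studied these programs over *equality atoms*, which form a pure set. They showed that real solvability is decidable while integer solvability is not, and that the optimum over real solutions is rational or infinite. Richer structures of atoms were left open [7, Question 2].

One of the standard richer structures is the Rado graph, known in this context as *graph atoms*. There are reasons to expect a positive answer for it. The algorithm of [7] averages a solution over the symmetries of a finite set of atoms, and the Rado graph is exhausted by highly symmetric finite subgraphs [17]. Moreover, linear equations over graph atoms are decidable, at least when columns and solutions have finitely many non-zero entries [17]. Inequalities, however, behave very differently.

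**Example 1.** Let $\mathbb A$ be the Rado graph, and let $\chi_\alpha:\mathbb A\to\{0,1\}$ be the indicator of the neighbours of $\alpha$. Take an unknown $z$, an unknown $x(\alpha)$ for each atom, and an unknown $y(\gamma\delta)$ for each pair of distinct atoms. For $\ell:\mathbb A\to\mathbb Z$, define the linear expression
$$Q(\ell)=\sum_{\gamma\ne\delta}\ell(\gamma)\,\ell(\delta)\,y(\gamma\delta).$$
Maximise $z$ subject to the following inequalities, for all $\alpha,\beta\in\mathbb A$:
$$
\begin{aligned}
x(\alpha)-z+Q(\chi_\alpha)&\ge 0, &\qquad x(\beta)-2x(\alpha)+Q(2\chi_\beta-3\chi_\alpha-1)&\ge 0,\\
Q(1)&\ge 0, & x(\beta)-2x(\alpha)+Q(4\chi_\beta-3\chi_\alpha+1)&\ge -1 .
\end{aligned}\tag{1}
$$
The coefficients are small integers that depend only on equalities and adjacencies between atoms. Yet, as we show in Sections 4 and 5, the supremum of $z$ is
$$\xi_0=\sum_{t\ge0}\frac{\lfloor (t+1)\theta\rfloor-\lfloor t\theta\rfloor}{2^{t+1}}=0.3387\ldots,\qquad\text{where }\theta=\log_2\tfrac32 .$$
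The binary expansion of $\xi_0$ is a Sturmian word, so $\xi_0$ is transcendental [5]. ◁

**Contribution.** We prove that real linear programming over graph atoms is undecidable, where solutions are finitely supported, as in [7]. Moreover, every real number that can be effectively approximated from below is the optimum of some program. Chaitin's $\Omega$ is one example. Both results need only *atom dimension* 2, meaning that each inequality and each unknown is indexed by at most two atoms.

The results are tight in three respects. No other real numbers occur as optima. Equivariant programs of atom dimension 1 are decidable. Finally, the lower bound holds for every countably infinite homogeneous graph except the disjoint unions of cliques and their complements, and for those we give an algorithm.

The proof uses an atom to store a real number. Relative to a finite set $S$ of atoms, $\alpha$ stores the fraction $p$ of $S$ that is adjacent to $\alpha$. A family of unknowns $x(\alpha)$ then behaves like an unknown continuous function $F(p)$ on $[0,1]$. The terms $Q(\ell)$ behave like quadratic penalties, which switch an inequality off unless the stored numbers satisfy a given linear equation. For instance, the upper right inequality in (1) expresses that $2F(p)\le F(q)$ whenever $2q=3p+1$. We show that such inequalities can simulate counter machines.

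The solutions constructed in this way may have infinitely many non-zero entries. Solutions with finitely many non-zero entries are called *finitary*. For these we give a separate undecidability proof, which needs a ternary relation on atoms.

**Related research.** Linear equations over equality atoms are decidable [6]. Equations with finitary columns and finitary solutions were later solved over atoms satisfying a well-quasi-order condition [8], and over the Rado graph and related structures [17]. Nonnegative rational solvability of such equations, with rows indexed by single ordered atoms, is in polynomial time [12]. The undecidability results for orbit-finite linear systems that we know of, in [7] and [10], rely on integrality of solutions. Ours concern convex solution sets.

Over graph atoms, the finitely supported functions $\mathbb A\to\mathbb R$ have no orbit-finite spanning set [2]. This obstructs the reduction from finitely supported to finitary solutions used in [6, 7], but does not by itself give a lower bound.

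Several of our tools are classical. Section 5 combines Bernstein polynomials, quadratic penalties, and the unbiased estimator of a squared mean [11]. Section 6 stores counters as exponents of primes, following Minsky [16] and Conway [3]. The algorithm for unions of cliques adapts the averaging method of [7] and ends with linear programming over rational functions [13]. Section 8 is close in spirit to the undecidability of inequalities between subgraph densities [9], and it borrows from [4, 15] the idea of forcing an infinite structure by finitely many densities.

**Outline.** Section 2 fixes the setting and Section 3 states the theorems. Section 4 introduces programs whose unknowns are continuous functions, and Section 5 translates them into orbit-finite ones. The main theorem is proved in Section 6, and the matching upper bounds in Section 7. Section 8 treats finitary solutions, and Section 9 lists open questions.

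## 2 Preliminaries

**Atoms.** Throughout, $\mathbb A$ is a countably infinite structure over a finite relational vocabulary. It is assumed to be *homogeneous*: every isomorphism between finite substructures extends to an automorphism. We write $X^{(d)}$ for the set of non-repeating $d$-tuples over $X$.

An *index set* is a finite disjoint union of powers $\mathbb A^d$, where $d\ge0$. Let $T\subseteq\mathbb A$ be finite. A real-valued function on an index set is *$T$-supported* if it is invariant under the automorphisms that fix $T$ pointwise. Equivalently, it depends only on the quantifier-free type of its argument over $T$. It is *finitely supported* if this holds for some $T$, and *equivariant* if it holds for $T=\emptyset$. The same terms apply to sets and relations.

**Programs.** A *system* consists of index sets $B,C$, a matrix $\mathbf A:B\times C\to\mathbb Z$ and a target $\mathbf t:B\to\mathbb Z$, both finitely supported. Its *atom dimension* is the largest exponent $d$ occurring in $B$ or $C$. A *solution* is a finitely supported $\mathbf x:C\to\mathbb R$ such that
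$$\sum_{c\in C}\mathbf A(b,c)\,\mathbf x(c)\ \ge\ \mathbf t(b)\qquad(b\in B),$$
where every sum must be *well defined*, that is, have finitely many non-zero terms.

A *program* is a system together with a finitely supported objective $\mathbf s:C\to\mathbb Z$. Its *value* is the supremum of $\mathbf s\cdot\mathbf x$ over the solutions for which this product is well defined, with $\sup\emptyset=-\infty$. Algorithms receive a finite substructure $T$ and quantifier-free formulas over $T$ that define the level sets of $\mathbf A$, $\mathbf t$ and $\mathbf s$.

These are the definitions of [7], with index sets made of tuples. This format can only strengthen lower bounds, and our upper bounds are stated for it. We use subsets such as $\mathbb A^{(2)}$ as sets of unknowns by padding with zero columns, and we use rational coefficients by clearing denominators.

**Shattering.** Our main reduction needs just one property of the atoms.

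**Definition 2.** The structure $\mathbb A$ is *shattering* if there are an infinite set $Y\subseteq\mathbb A$ and a relation $N\subseteq\mathbb A^2$, both finitely supported, such that for all finite sets $U\subseteq S\subseteq Y$ some atom $\alpha$ satisfies
$$\{\gamma\in S\mid (\alpha,\gamma)\in N\}=U .$$

The Rado graph, the ordered Rado graph and the generic tournament are shattering, with $Y=\mathbb A$ and $N$ the edge relation.

We say that $\mathbb A$ has *free amalgamation* if, whenever two finite structures embed in $\mathbb A$ and agree on their intersection, their union embeds in $\mathbb A$ as well. No new tuples are added to the relations of the union. Examples include the generic hypergraphs and the *Henson graphs*, which are the generic $K_n$-free graphs for $n\ge3$.

**Lemma 3.** *If $\mathbb A$ has free amalgamation and one of its relations contains a tuple with two distinct entries, then $\mathbb A$ is shattering.*

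*Proof.* Let $\alpha_0\neq\gamma_0$ be entries of such a tuple, and let $D$ be the set of its entries other than $\alpha_0,\gamma_0$. Put $(\alpha,\gamma)\in N$ if the tuple stays in the relation when $\alpha_0,\gamma_0$ are replaced by $\alpha,\gamma$. Let
$$Y=\{\gamma\notin D\cup\{\alpha_0\}\mid(\alpha_0,\gamma)\in N\}.$$
We can amalgamate any number of copies of $D\cup\{\alpha_0,\gamma_0\}$ over $D\cup\{\alpha_0\}$. By homogeneity, it follows that $Y$ is infinite.

Given finite $U\subseteq S\subseteq Y$, take a copy of $D\cup U\cup\{\alpha_0\}$ in which $\alpha_0$ is renamed to a fresh element $\alpha$. Its union with $D\cup S$ embeds in $\mathbb A$, and by homogeneity the embedding may be taken to fix $D\cup S$. Then $(\alpha,\gamma)\in N$ for $\gamma\in U$. For $\gamma\in S\setminus U$, no tuple of any relation contains both $\alpha$ and $\gamma$. ∎

## 3 Results

A real $\xi$ is *left-c.e.* if the set of rationals below $\xi$ is computably enumerable.

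**Theorem 4.** *Let $\mathbb A$ be shattering.*

1. *The halting problem many-one reduces to solvability of systems of atom dimension 2.*
2. *For some fixed matrix of atom dimension 2, solvability is undecidable when only the target is given as input.*
3. *Every left-c.e. real is the value of a program of atom dimension 2.*

*Over graph atoms, all these systems and programs can be chosen equivariant.*

(Proved in Sections 4–6.) By Lemma 3, the only free amalgamation structures not covered by the theorem are pure sets with finitely many colours.

**Upper bounds.** Among homogeneous graphs we determine exactly how far the decidability and rationality results of [7] extend.

**Theorem 5.** *Let $\mathbb A$ be a countably infinite homogeneous graph.*

1. *If $\mathbb A$ or its complement is a disjoint union of cliques, then solvability is decidable. The value of a program belongs to $\mathbb Q\cup\{\pm\infty\}$ and can be computed.*
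2. *Otherwise solvability is $\Sigma^0_1$-complete, and the finite values of programs are exactly the left-c.e. reals. Both statements remain true in atom dimension 2.*

**Theorem 6.** *Over graph atoms, solvability of equivariant systems of atom dimension at most 1 is decidable. The value of an equivariant program of that dimension belongs to $\mathbb Q\cup\{\pm\infty\}$ and can be computed.*

(Both are proved in Section 7.)

**Finitary solutions.** Theorem 4 makes no claim about finitary solutions. For these we use the *generic ternary relation*, the homogeneous structure that embeds every finite structure with one ternary relation.

**Theorem 7.** *Over the generic ternary relation, it is undecidable whether an equivariant system has a finitary solution.*

(Proved in Section 8, with no bound on atom dimension.)

## 4 Interval programs

The unknowns of an *interval program* are a real number $z$ and a continuous function $F:[0,1]\to\mathbb R^k$. The program has finitely many constraints, each of the form
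$$c_0+c_1z+\mathbf a\cdot F(p)+\mathbf b\cdot F(q)\ \ge\ 0\qquad\text{for all }p,q\in[0,1]\text{ with }\lambda(p,q)=0. \tag{2}$$
Here $c_0,c_1\in\mathbb Q$, $\mathbf a,\mathbf b\in\mathbb Q^k$, and $\lambda$ is an affine function with rational coefficients. Taking $\mathbf b=0$ and $\lambda=p-g$ gives a constraint at the single point $g$.

The *value* of the program is the supremum of $z$ over its solutions. A solution is *strict* if it satisfies every constraint (2) with $>$ in place of $\ge$.

**Lemma 8.** *If an interval program has a strict solution, then its value is the supremum of $z$ over strict solutions.*

*Proof.* Take the convex combination of an arbitrary solution, with weight $1-\varepsilon$, and a strict solution, with weight $\varepsilon>0$. The result is a strict solution. Now let $\varepsilon\to0$. ∎

**Example 9.** Consider the interval program
$$z\le F(0),\qquad 2F(p)\le F(q)\ \text{ if }2q=3p+1,\qquad 2F(p)\le F(q)+1\ \text{ if }4q=3p-1 .$$
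It has the strict solution $z=-2$, $F\equiv-1$. We show that its value is the number $\xi_0$ of Example 1.

The second constraint applies when $p\le\frac13$, and there $1+q=\frac32(1+p)$. The third applies when $p\ge\frac13$, and there $1+q=\frac34(1+p)$. Following these rules from $p_0=0$ gives the points $p_t=2^{t\theta-\lfloor t\theta\rfloor}-1$. They are distinct dyadic rationals, so none equals $\frac13$.

Let $d_t=\lfloor(t+1)\theta\rfloor-\lfloor t\theta\rfloor$. Step $t$ uses the third constraint exactly when $d_t=1$. Thus every solution satisfies $2F(p_t)\le F(p_{t+1})+d_t$. Since $F$ is bounded, $z\le\xi_0$.

Conversely, fix $m\geq 1$ and let $v_t=\sum_{t\le j<m}d_j2^{t-j-1}$. Put
$$F(p)=\sum_{t<m}v_t\,\varphi\Big(\frac{1+p}{1+p_t}\Big),$$
where $\varphi$ is a continuous bump with $0\le\varphi\le1$ and $\varphi(1)=1$. Choose it so narrow that the summands are supported in disjoint intervals avoiding $\frac13$.

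If $p$ lies in the $t$-th interval, only the constraint of step $t$ applies to it. That constraint holds because $\frac{1+q}{1+p_{t+1}}=\frac{1+p}{1+p_t}$ and $2v_t=v_{t+1}+d_t$. Elsewhere $F(p)=0\le F(q)$. So $z=v_0$ is feasible, and $v_0\to\xi_0$ as $m\to\infty$. ◁

## 5 From interval programs to orbit-finite programs

Let $Y$ and $N$ be as in Definition 2, and let $\chi_\alpha(\gamma)\in\{0,1\}$ indicate whether $(\alpha,\gamma)\in N$. Given an interval program $P$, we define an orbit-finite program $L(P)$.

The unknowns of $L(P)$ are $z$, a $k$-tuple $x(\alpha)$ for each $\alpha\in\mathbb A$, and $y(\gamma\delta)$ for each $\gamma\delta\in Y^{(2)}$. The objective is $z$. For each constraint (2) of $P$, put
$$\ell_{\alpha\beta}(\gamma)=\lambda\big(\chi_\alpha(\gamma),\chi_\beta(\gamma)\big)$$
and include the inequalities
$$c_0+c_1z+\mathbf a\cdot x(\alpha)+\mathbf b\cdot x(\beta)+\sum_{\gamma\delta\in Y^{(2)}}\ell_{\alpha\beta}(\gamma)\,\ell_{\alpha\beta}(\delta)\,y(\gamma\delta)\ \ge\ 0\qquad(\alpha\beta\in\mathbb A^2). \tag{3}$$
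Finally, include the inequality
$$\sum_{\gamma\delta\in Y^{(2)}}y(\gamma\delta)\ \ge\ 0. \tag{4}$$

The program $L(P)$ has atom dimension 2 and is computable from $P$. Any common support of $Y$ and $N$ supports it, so over graph atoms it is equivariant.

**Lemma 10.** *Every solution of $L(P)$ yields a solution of $P$ with the same $z$.*

*Proof.* The sum in (4) is well defined, so $y$ vanishes outside $S^{(2)}$ for some finite $S\subseteq Y$. For each $U\subseteq S$, choose an atom $\alpha_U$ such that $\chi_{\alpha_U}$ restricted to $S$ is the indicator of $U$. Define
$$F(p)=\sum_{U\subseteq S}p^{|U|}(1-p)^{|S\setminus U|}\,x(\alpha_U).$$
The coordinates of $F$ are polynomials, hence continuous.

Fix a constraint (2) and $p,q\in[0,1]$ with $\lambda(p,q)=0$. Draw $U,V\subseteq S$ at random: each element enters $U$ with probability $p$ and enters $V$ with probability $q$, all choices being independent. Let $\alpha=\alpha_U$ and $\beta=\alpha_V$.

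The expectations of $x(\alpha)$ and $x(\beta)$ are $F(p)$ and $F(q)$. The random variables $\ell_{\alpha\beta}(\gamma)$, for $\gamma\in S$, are independent. Since $\lambda$ is affine, each has expectation $\lambda(p,q)=0$. Therefore every term of the sum in (3) has expectation 0. Inequality (3) holds for every outcome, and taking its expectation gives (2). ∎

**Lemma 11.** *Every strict solution of $P$ yields a solution of $L(P)$ with the same $z$.*

*Proof.* Let $(z,F)$ be a strict solution. For a constraint (2), regard its left-hand side as a continuous function $h(p,q)$ on the whole square $[0,1]^2$. By strictness, $h>0$ wherever $\lambda=0$. Hence the open sets $\{h+K\lambda^2>0\}$, which increase with $K\in\mathbb N$, cover the square.

By compactness, there are $K\in\mathbb N$ and $\varepsilon,\Lambda>0$ such that, for all constraints,
$$h+K\lambda^2\ge\varepsilon\qquad\text{and}\qquad\lambda^2\le\Lambda\qquad\text{on }[0,1]^2 .$$
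Choose a nonempty finite set $S\subseteq Y$ of size $n\ge K\Lambda/\varepsilon$, and define
$$p_\alpha=\frac1n\sum_{\gamma\in S}\chi_\alpha(\gamma),\qquad x(\alpha)=F(p_\alpha),\qquad y(\gamma\delta)=\begin{cases}K/n^2&\text{if }\gamma\delta\in S^{(2)},\\0&\text{otherwise.}\end{cases}$$
This vector is finitely supported, all sums are well defined, and (4) holds.

For any atoms $\alpha,\beta$, the average of $\ell_{\alpha\beta}$ over $S$ is $\lambda(p_\alpha,p_\beta)$. So the left-hand side of (3) equals
$$h(p_\alpha,p_\beta)+K\lambda(p_\alpha,p_\beta)^2-\frac K{n^2}\sum_{\gamma\in S}\ell_{\alpha\beta}(\gamma)^2\ \ge\ \varepsilon-\frac{K\Lambda}n\ \ge\ 0. \qquad ∎$$

Lemmas 8, 10 and 11 together give:

**Corollary 12.** *If $P$ has a strict solution, then $P$ and $L(P)$ have the same value.*

Program (1) is $L(P)$ for the interval program of Example 9. This proves the claim made in Example 1.

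**Remark 13.** Lemma 10 does not use the assumption that $x$ is finitely supported. Corollary 12, and with it Theorem 4, therefore remains true if solutions may be arbitrary real vectors for which all sums are well defined. ◁

## 6 Undecidability of real solvability

In view of Corollary 12, it remains to encode computations in interval programs that have strict solutions.

### 6.1 Counter machines with income

A *machine* $M$ has counters $1,\dots,k$ and finitely many states, including an initial state $\sigma_0$. The transitions leaving a state are of one of two kinds:

- a single transition, which increments some counter; or
- two transitions on the same counter: a decrement, enabled when the counter is positive, and a zero test, enabled when it is zero.

Starting with all counters at zero, $M$ has a unique infinite run $(\sigma_t,n_t)_{t\ge0}$, where $n_t\in\mathbb N^k$.

Each state $\sigma$ carries a bit $\pi(\sigma)$, and is called *paying* if $\pi(\sigma)=1$. The *income* of $M$ is
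$$\omega(M)=\lim_{m\to\infty}\omega_m\in[0,\infty],\qquad\text{where}\quad\omega_m=\sum_{t<m}\pi(\sigma_t)\,2^{-n_t(1)} .$$

**Lemma 14.** *Given an algorithm that prints a finite or infinite sequence $j_0,j_1,\dots$ of natural numbers, one can compute a machine with income $\sum_i2^{-j_i}$. Every nonnegative left-c.e. real is the income of some machine.*

*Proof.* Simulate the algorithm in non-paying states, using the counters other than the first [16]. When it prints $j$, set the first counter to $j$, visit a paying state once, and reset that counter. If the algorithm stops, loop in a non-paying state.

For a left-c.e. real $\xi\ge0$, enumerate the dyadic rationals below $\xi$. Whenever one exceeds the amount paid so far, write the difference as a finite sum of numbers $2^{-j}$ and print the exponents $j$. The total is $\xi$. ∎

### 6.2 The interval program of a machine

Fix a set $\mathcal R$ of odd primes $r_1<\dots<r_k<r_0$. The prime $r_0$ serves as a clock. We encode the time and the counter values by the point
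$$p_t=r_0^{-t}\,r_1^{-n_t(1)}\cdots r_k^{-n_t(k)} .$$
These points are distinct, with $p_0=1$ and $p_t\to0$.

To each transition $\tau$ we attach a factor $f_\tau<1$, a point $g_\tau$, and a set of primes $\mathcal R_\tau$:

| $\tau$ | $f_\tau$ | $g_\tau$ | $\mathcal R_\tau$ |
|---|---|---|---|
| increment of counter $i$ | $1/(r_0r_i)$ | $1$ | $\mathcal R$ |
| decrement of counter $i$ | $r_i/r_0$ | $1/r_i$ | $\mathcal R$ |
| zero test of counter $i$ | $1/r_0$ | $1$ | $\mathcal R\setminus\{r_i\}$ |

Let $\Gamma_\tau$ be the least set that contains $g_\tau$ and is closed under division by the primes in $\mathcal R_\tau$. Unique factorisation gives:

**Claim 15.** *A transition $\tau$ leaving $\sigma_t$ is taken at time $t$ if and only if $p_t\in\Gamma_\tau$. In that case $p_{t+1}=f_\tau p_t$.*

For a positive rational $p$, let $\nu(p)\in\mathbb Z$ be the exponent of $r_1$ in $p$, and put $w(p)=2^{\nu(p)}/p$. The function $w$ is multiplicative, and
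$$w(1/r)>1\quad(r\in\mathcal R),\qquad\qquad p_t\,w(p_t)=2^{-n_t(1)}. \tag{5}$$

The interval program $P_M$ has an unknown function $D_\sigma$ for each state, a function $E$, and a function $G_\tau$ for each transition. Informally, $D$ carries the part of $z$ that is still unpaid, $E$ bounds the current payment, and $G_\tau$ switches off the constraint of $\tau$ where $\tau$ is not enabled.

There are constraints at single points,
$$z\le D_{\sigma_0}(1),\qquad E(1)\le1,\qquad G_\tau(g_\tau)\le0, \tag{6}$$
and the following constraints, for all $p\in[0,1]$ and every transition $\tau$ from $\sigma$ to $\sigma'$:
$$E(p/r)\le w(1/r)\,E(p)\qquad(r\in\mathcal R), \tag{7}$$
$$2\,G_\tau(p/r)\le G_\tau(p)\qquad(r\in\mathcal R_\tau), \tag{8}$$
$$D_\sigma(p)\le f_\tau\,D_{\sigma'}(f_\tau p)+\pi(\sigma)\,E(p)+G_\tau(p). \tag{9}$$
All of them have the form (2).

### 6.3 Correctness

**Lemma 16.** *$P_M$ has a strict solution.*

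*Proof.* Choose $0<\varepsilon<1-\max_\tau f_\tau$. Take $z=-2$ and the constant functions $D_\sigma\equiv-1$, $E\equiv\frac12$ and $G_\tau\equiv-\varepsilon$. Constraints (6) and (8) are clearly strict. Constraint (7) is strict by (5), and (9) is strict because $-1<-f_\tau-\varepsilon$. ∎

**Lemma 17.** *Every solution of $P_M$ satisfies $z\le\omega(M)$.*

*Proof.* By (6) and (8), $G_\tau\le0$ on $\Gamma_\tau$. By (6) and (7), $E(p_t)\le w(p_t)$ for all $t$.

Apply (9) at $p_t$ to the transition taken at time $t$, and multiply by $p_t$. Using Claim 15 and (5), we obtain
$$p_tD_{\sigma_t}(p_t)\ \le\ p_{t+1}D_{\sigma_{t+1}}(p_{t+1})+\pi(\sigma_t)\,2^{-n_t(1)} .$$
Summing over $t<m$ gives $z\le p_mD_{\sigma_m}(p_m)+\omega_m$. The functions $D_\sigma$ are bounded and $p_m\to0$, so $z\le\omega(M)$. ∎

**Lemma 18.** *Every real $z<\omega(M)$ is part of a solution of $P_M$.*

*Proof.* We first build functions that are non-zero at finitely many points, and then make them continuous.

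*Step 1 (a discrete solution).* Let $m$ be least with $\omega_m\ge z$. Let $\Delta$ be a common denominator of $p_0,\dots,p_m$, and put
$$Z=\{j/\Delta\mid j=1,\dots,2\Delta\}.$$
Define the following functions on $(0,\infty)$, equal to zero wherever no value is specified:
$$
\begin{aligned}
D_{\sigma_t}(p_t)&=(z-\omega_t)/p_t&&\text{for }t<m,\\
E(p)&=w(p)&&\text{for }p\in Z,\\
G_\tau(p)&=Kp&&\text{for }p\in Z\setminus\Gamma_\tau .
\end{aligned}
$$
Here $K>0$ is so large that $Kp\ge D_\sigma(p)$ for all $p\in Z$ and all $\sigma$. These functions are nonnegative, vanish outside $Z$, and satisfy (6).

We check (7)–(9) for all $p\in(0,2]$. By nonnegativity, only the cases with a non-zero left-hand side matter.

If $p/r\in Z$ and $p\le2$, then $p\in Z$, so (7) holds with equality. If moreover $r\in\mathcal R_\tau$ and $p/r\notin\Gamma_\tau$, then $p\notin\Gamma_\tau$. In that case (8) reads $2Kp/r\le Kp$, which is true.

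In (9) we may assume that $(\sigma,p)=(\sigma_t,p_t)$ with $t<m$. If $\tau$ is not taken at time $t$, then $p_t\in Z\setminus\Gamma_\tau$ by Claim 15, and so $G_\tau(p)\ge D_\sigma(p)$. If $\tau$ is taken, then (9) multiplied by $p_t$ reads
$$z-\omega_t\ \le\ \max(z-\omega_{t+1},0)+(\omega_{t+1}-\omega_t),$$
which is also true.

*Step 2 (smoothing).* Let $0<\eta\le\frac12$. Take a continuous function $\varphi\ge0$ that vanishes outside $[1-\eta,1+\eta]$ and has $\varphi(1)=1$. Replace each function $H$ from Step 1 by the continuous function
$$\widehat H(p)=\sum_{c\in Z}H(c)\,\varphi(p/c)\qquad(p\in[0,1]).$$

For small enough $\eta$, the function $\widehat H$ agrees with $H$ at the finitely many points occurring in (6). Thus (6) still holds. Since $\widehat H(0)=0$, constraints (7)–(9) hold at $p=0$.

For $0<p\le1$ we have
$$\widehat H(p)=\sum_{u\ge1/2}\varphi(u)\,H(p/u),$$
where only finitely many terms are non-zero. Hence each of (7)–(9) for the new functions at $p$ is a nonnegative combination of the same constraint for the old functions at the points $p/u\in(0,2]$. Those hold by Step 1. ∎

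### 6.4 Proof of Theorem 4

By Lemmas 16–18 and Corollary 12, the program $L(P_M)$ has value $\omega(M)$.

For item 1, take a Turing machine and consider the algorithm that prints $0$ once if the Turing machine halts, and prints nothing otherwise. Lemma 14 gives a machine $M$ with income 1 in the first case and 0 in the second. So the system of $L(P_M)$, extended by $2z\ge1$, is solvable exactly when the Turing machine halts.

For item 3, Lemma 14 covers the nonnegative left-c.e. reals. The remaining ones are obtained by shifting $z$ by an integer.

For item 2, let $\xi=\sum_{e\in\mathcal H}4^{-e}$, where $\mathcal H\subseteq\mathbb N$ is the halting set. This number is left-c.e. and irrational, and comparing it with rationals would decide $\mathcal H$. Fix a program with value $\xi$ and objective $z$. Given integers $u$ and $v>0$, multiply its target by $v$ and add the inequality $z\ge u$. The resulting matrix does not depend on $u,v$, and the system is solvable exactly when $u/v<\xi$. ∎

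## 7 Upper bounds

### 7.1 Proof of Theorem 5

Lachlan and Woodrow [14] proved that every countably infinite homogeneous graph is, up to complementation, the Rado graph, a Henson graph, or a disjoint union of cliques of equal size. Complementation does not change the class of programs, so it suffices to treat these graphs.

**Rado and Henson graphs.** These have free amalgamation, so the lower bounds follow from Lemma 3 and Theorem 4.

For the upper bounds, consider a $T$-supported program and a finite set $S\supseteq T$. An $S$-supported vector is given by one real number for each type of column over $S$. It suffices to test it against one row $b$ of each type over $S$.

A type of column over $S$ and the entries of $b$ is realised exactly once if all its entries lie among these atoms. Otherwise it is realised infinitely often, by free amalgamation. Well-definedness therefore forces certain unknowns to vanish, and the remaining conditions form a finite linear program. The objective is treated like a row. This finite program is computable from the graph induced on $S$.

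Enumerating the graphs $S$ shows that solvability is in $\Sigma^0_1$, and that the set of rationals below the value is computably enumerable.

**Unions of cliques.** Write $\mathbb A=I\times J$, where $I$ and $J$ are initial segments of $\mathbb N$, at least one of them infinite. The cliques are the sets $\{i\}\times J$. Let $T_n$ consist of the atoms with both coordinates below $n$.

Consider a program of atom dimension $d$. Choose $m\ge1$ so that $T_m$ supports it and, if $I$ or $J$ is finite, so that $m$ is at least its size. For $n\ge m$, let $V_n$ be the set of objective values of $T_n$-supported solutions. The sets $V_n$ increase, and their union is the set of all objective values. To decide solvability we take the zero objective.

Let $\mathcal G_n$ be the group of automorphisms that fix $T_m$ pointwise and $T_n$ setwise. A $T_n$-supported solution has finitely many images under $\mathcal G_n$. Their average is a $\mathcal G_n$-invariant solution with the same objective value. Conversely, $\mathcal G_n$-invariant vectors are $T_n$-supported. So $V_n$ is the set of objective values of $\mathcal G_n$-invariant solutions.

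The $\mathcal G_n$-orbit of a tuple is determined by its *pattern*, which records:

- which entries are equal, or lie in a common clique, both among themselves and with each element of $T_m$;
- which entries belong to $T_n$, and which lie in a clique meeting $T_n$.

For $n\ge m+2d$, the set of patterns of tuples of length at most $2d$ does not depend on $n$.

Suppose a tuple is to be extended by one atom so as to realise one of these patterns. We first choose a clique and then a position in it. Each of the two numbers of choices is a positive constant, or $n$ minus a constant, or infinite, and the expression can be read off the pattern. Consequently, for a row $b$, the number of columns $c$ for which $(b,c)$ has a given pattern is either infinite for all $n\geq m+2d$, or a computable polynomial in $n$. The matrix entry is determined by that pattern. The same counting applies to the objective.

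It follows that the $\mathcal G_n$-invariant solutions are described by a single finite linear program with coefficients in $\mathbb Z[n]$. It has one unknown for each pattern of columns. An unknown is set to zero if it occurs with a non-zero coefficient infinitely often in some row or in the objective.

Add an unknown equal to the objective. Remove all other unknowns by Fourier–Motzkin elimination over the field $\mathbb Q(n)$, ordered by eventual sign. The elimination inspects finitely many signs, so its result is valid for all large integers $n$.

Thus we can decide whether $V_n$ is nonempty for large $n$, which is equivalent to solvability. If it is, then $\sup V_n$ is eventually $+\infty$ or a computable element of $\mathbb Q(n)$. The value of the program is the limit of this nondecreasing sequence, and is therefore rational or $+\infty$. ∎

### 7.2 Proof of Theorem 6

The unknowns form a vector $z\in\mathbb R^k$ and a function $x:\mathbb A\to\mathbb R^l$. By equivariance, a row indexed by $\alpha$ involves $z$, $x(\alpha)$, and sums of coordinates of $x$ over the neighbours of $\alpha$ and over its non-neighbours. The other rows and the objective involve $z$ and sums over all atoms.

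Let $S$ support $x$. If a coordinate of $x$ is non-zero somewhere outside $S$, then it is non-zero on all atoms of some type over $S$. Every $\alpha\notin S$ has infinitely many neighbours and non-neighbours of that type. So well-definedness amounts to requiring that every coordinate occurring under a summation sign is finitary.

The value of any other coordinate at $\alpha$ occurs only in the finitely many rows indexed by $\alpha$. We remove these coordinates by Fourier–Motzkin elimination. The rest of each row is a finitely supported function of $\alpha$, so the removed values can be restored in a finitely supported way.

It therefore suffices to consider finitary $x$. Put $u=\sum_\gamma x(\gamma)$. The objective is linear in $(z,u)$, and each family of rows can be written as
$$c(z,u)+\mathbf d\cdot x(\alpha)+\sum_{\gamma\text{ adjacent to }\alpha}\mathbf e\cdot x(\gamma)\ \ge\ 0\qquad(\alpha\in\mathbb A), \tag{10}$$
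where $c$ is affine. Rows not indexed by an atom have $\mathbf d=\mathbf e=0$.

**Claim 19.** *A pair $(z,u)$ arises from a finitary solution if and only if, for each family (10), writing $c=c(z,u)$,*
$$c\ge0,\qquad c+\mathbf e\cdot u\ge0,\qquad\text{and}\qquad c=\mathbf e\cdot u=0\ \Longrightarrow\ \mathbf d\cdot u\ge0 .$$

*Proof.* Given a solution, let $X$ be the finite set on which $x\ne0$. Atoms outside $X$ that are adjacent to none of $X$, or to all of it, give the first two conditions.

Suppose that $c=\mathbf e\cdot u=0$. An atom outside $X$ whose only neighbour in $X$ is $\gamma$ gives $\mathbf e\cdot x(\gamma)\ge0$. These numbers sum to zero, so they all vanish. Then (10) gives $\mathbf d\cdot x(\alpha)\ge0$ for every $\alpha$, and hence $\mathbf d\cdot u\ge0$.

Conversely, let $X$ induce the complete bipartite graph $K_{n,n}$. Put $x=u/(2n)$ on $X$ and $x=0$ elsewhere. For $\alpha\notin X$, the left-hand side of (10) is a convex combination of $c$ and $c+\mathbf e\cdot u$. For $\alpha\in X$ it equals
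$$c+\tfrac12\,\mathbf e\cdot u+\tfrac1{2n}\,\mathbf d\cdot u .$$
If $c=\mathbf e\cdot u=0$, this is nonnegative by the third condition. Otherwise it is positive for large $n$. ∎

The conditions of Claim 19 form a Boolean combination of rational linear inequalities in finitely many unknowns. Their satisfiability is decidable, and the supremum of a rational linear function subject to them is computable and is rational or infinite. This proves Theorem 6. ∎

## 8 Undecidability of finitary solvability

We prove Theorem 7 by reduction from the domino problem: it is undecidable whether a finite set $\Theta$ of Wang tiles can tile the plane [1]. Let $R$ be the generic ternary relation. An atom $\alpha$ now stores the binary relation $R(\alpha,\cdot,\cdot)$.

A *picture* on a set $S$ is a pair of functions $N:S^2\to\{0,1\}$ and $\vartheta:S^2\to\Theta$. Fix a surjection $\{0,1\}^k\to\Theta$. A tuple $b=\alpha_0\dots\alpha_k$ of atoms defines a picture on $\mathbb A$: the atom $\alpha_0$ stores $N$, and the other atoms store the bits of $\vartheta$. By genericity, every picture on a finite set of atoms is the restriction of the picture of some $b$.

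Given a picture and a tuple $\gamma_1\gamma_2\gamma_3\gamma_4$, write $N_{ij}=N(\gamma_i,\gamma_j)$. Define $\mu_{123}\in\{0,1\}$ to be 1 exactly when one of the following mismatches occurs:

- $\vartheta(\gamma_2,\gamma_3)$ cannot be placed to the right of $\vartheta(\gamma_1,\gamma_3)$;
- $\vartheta(\gamma_3,\gamma_2)$ cannot be placed above $\vartheta(\gamma_3,\gamma_1)$.

Put
$$\kappa(\gamma_1\gamma_2\gamma_3\gamma_4)=(6N_{12}-1)(6N_{34}-1)+N_{12}(N_{13}-2N_{23})(N_{14}-2N_{24})+N_{12}\,\mu_{123},$$
and write $\kappa_b$ for this function in the picture of $b$. We show that the equivariant system
$$\sum_{c\in\mathbb A^{(4)}}\kappa_b(c)\,y(c)\ \ge\ 1\qquad(b\in\mathbb A^{k+1}) \tag{11}$$
has a finitary solution if and only if $\Theta$ does not tile the plane.

**A tiling excludes solutions.** Let $f:\mathbb Z^2\to\Theta$ be a tiling, and let $y$ vanish outside $S^{(4)}$ for a finite set $S$. Give the atoms $\gamma\in S$ independent random levels $h(\gamma)$, equal to $t\ge1$ with probability $2^{-t}$. Define a picture on $S$ by
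$$N(\gamma,\delta)=1\iff h(\delta)=h(\gamma)+1,\qquad\qquad\vartheta(\gamma,\delta)=f(h(\gamma),h(\delta)).$$

Fix a tuple in $S^{(4)}$. The variables $N_{12}$ and $N_{34}$ are independent with mean $\sum_{t\ge1}2^{-2t-1}=\frac16$, so the first term of $\kappa$ has mean 0. Conditionally on $h(\gamma_1)=t$ and $h(\gamma_2)=t+1$, the two brackets in the second term are independent with mean $2^{-t-1}-2\cdot2^{-t-2}=0$. The third term always vanishes.

The left-hand side of (11) thus has mean 0, so some inequality is violated.

**Without a tiling there is a solution.** By compactness, some $m\times m$ square cannot be tiled. For a picture on a set $S$ of size $n\ge1$, let $d(\gamma)=\frac1n\sum_\delta N(\gamma,\delta)$, and let $\mathrm{err}$ be the average of $\kappa$ over $S^4$. Then
$$\mathrm{err}=\Big(\frac6n\sum_\gamma d(\gamma)-1\Big)^2+\frac1{n^2}\sum_{\gamma,\delta}N(\gamma,\delta)\big(d(\gamma)-2d(\delta)\big)^2+\frac1{n^3}\sum_{\gamma_1,\gamma_2,\gamma_3}N_{12}\,\mu_{123}, \tag{12}$$
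and all three terms are nonnegative.

**Claim 20.** *There is $\varepsilon>0$ such that $\mathrm{err}\ge\varepsilon$ for every picture on a nonempty finite set.*

*Proof.* Suppose that $\mathrm{err}\to0$ along a sequence of pictures. Let $c_j=4^{-j}/3$, and let $W_j$ be the set of walks $\gamma_1\dots\gamma_j$ in the directed graph $N$ with $d(\gamma_j)\ge c_j$. We show by induction that $\liminf|W_j|/n^j>0$.

For $j=1$ this holds because the average of $d$ tends to $\frac16$, while $c_1=\frac1{12}$.

Each walk in $W_j$ has at least $c_jn$ extensions by one edge. If an extension is not in $W_{j+1}$, its last edge $\gamma\delta$ satisfies $d(\gamma)-2d(\delta)\ge c_j/2$. By (12) there are at most $4\,\mathrm{err}\cdot n^2/c_j^2$ such edges. Therefore
$$\frac{|W_{j+1}|}{n^{j+1}}\ \ge\ c_j\,\frac{|W_j|}{n^j}-\frac{4\,\mathrm{err}}{c_j^2},$$
which completes the induction.

For any two walks $\gamma_1\dots\gamma_m$ and $\delta_1\dots\delta_m$, the array $\vartheta(\gamma_i,\delta_j)$ contains a mismatch. So $N_{12}\,\mu_{123}=1$ on some triple of the form $\gamma_i\gamma_{i+1}\delta_j$ or $\delta_j\delta_{j+1}\gamma_i$. By (12), this gives $|W_m|^2\le2m^2\,\mathrm{err}\cdot n^{2m}$, contradicting $\liminf|W_m|/n^m>0$. ∎

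Let $y$ be the indicator of $S^{(4)}$, for a set $S$ of $n$ atoms. We have $|\kappa_b|\le30$, and at most $6n^3$ tuples in $S^4$ contain a repetition. By Claim 20, every left-hand side in (11) is at least $\varepsilon n^4-180n^3$. For large $n$, the vector $y$ is thus a finitary solution. This proves Theorem 7. ∎

## 9 Conclusions

Over equality atoms, real linear programming is decidable and only its integer variant is not. Over graph atoms, real programs of atom dimension 2 already simulate arbitrary computations, and their optimal values can be uncomputable. Since solvability with a given support is decidable (Section 7.1), there is also no computable bound on the number of atoms needed to support a solution. Among homogeneous graphs, the decidability theorem of [7] extends exactly to disjoint unions of cliques and their complements.

**Question 1.** Is solvability of systems of linear *equations* over graph atoms decidable, for finitely supported solutions and columns that need not be finitary? Lemma 11 needs slack, which equations do not provide.

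**Question 2.** Is linear programming decidable over the generic partial order? This structure lacks free amalgamation, so Lemma 3 does not apply.

**Question 3.** The rows of (11) have atom dimension that grows with the number of tiles. For which fixed atom dimensions is finitary solvability over the generic ternary relation undecidable?

## References

[1] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.

[2] M. Bojańczyk, J. Fijalkow, B. Klin, J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *TheoretiCS* 3, 2024.

[3] J. H. Conway. FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*, Springer, 1987.

[4] J. W. Cooper, D. Král', T. L. Martins. Finitely forcible graph limits are universal. *Advances in Mathematics* 340, 2018.

[5] S. Ferenczi, C. Mauduit. Transcendence of numbers with a low complexity expansion. *Journal of Number Theory* 67, 1997.

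[6] A. Ghosh, P. Hofman, S. Lasota. Solvability of orbit-finite systems of linear equations. *LICS* 2022. arXiv:2201.09060.

[7] A. Ghosh, P. Hofman, S. Lasota. Orbit-finite linear programming. *Journal of the ACM*, 2025; conference version in *LICS* 2023. arXiv:2302.00802.

[8] A. Ghosh, S. Lasota. Equivariant ideals of polynomials. *LICS* 2024. arXiv:2402.17604.

[9] H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24, 2011.

[10] A. Healy, B. Klin. Karp's NP-complete problems over first-order definable structures. arXiv:2609.38436, 2026.

[11] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

[12] P. Hofman, S. Lasota. Linear equations with ordered data. *CONCUR* 2018. arXiv:1802.06660.

[13] R. G. Jeroslow. Asymptotic linear programming. *Operations Research* 21, 1973.

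[14] A. H. Lachlan, R. E. Woodrow. Countable ultrahomogeneous undirected graphs. *Transactions of the AMS* 262, 1980.

[15] L. Lovász, B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B* 101, 2011.

[16] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] J. Yang, M. Bojańczyk, B. Klin. The finite length property of the Rado graph and friends. *LICS* 2026. arXiv:2605.21681.
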